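# Worst-case reward loss of deterministic temporal difference learning in constant-sum stochastic games

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing learners often cycle instead of settling down. In repeated zero-sum matrix games, slow cycling costs nothing on average. Barfuss, Donges and Kurths observed something similar for their deterministic multistate learning equations, whose limit cycles earned about as much as the corresponding fixed points.

Here we determine the worst case for two-agent constant-sum stochastic games with rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Suppose the opponent can redirect at most a fraction $\omega>0$ of each transition. In the limit of small steps and large intensity of choice, the time-averaged discounted value of a SARSA or Actor-Critic learner falls short of the minimax value by at most $\gamma\omega/(1-\gamma+\gamma\omega)$, and we show that this bound is exact. The loss in stationary average reward can be almost total. For every $\varepsilon>0$ we construct an ergodic game in which an agent can guarantee $1-\varepsilon$, but earns at most $\varepsilon$ at every step of learning. This happens from the uniformly random behavior and from a fraction $1-\varepsilon$ of all initial behaviors, for all step sizes below any prescribed bound. For SARSA it requires a large intensity of choice, and every interior fixed point then earns at least $1-\varepsilon$. A larger game gives the same average-reward results for Q learning as for SARSA.

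## I. Introduction

Reinforcement learners who face each other need not reach an equilibrium. Recurrent and chaotic motion occurs already in small zero-sum games [1, 2]. Whether this matters to an agent depends on what it earns along the way.

For a single environmental state the answer is reassuring. Multiplicative updates with small steps have small regret, so each agent nearly obtains the minimax value on average [3]. Fiez *et al.* [4] extended this to zero-sum games that vary periodically around a fixed equilibrium. There, average strategies can miss the equilibrium, but average payoffs remain correct. Related guarantees hold in multistate environments if the opponent affects only the rewards [5], and with an additional error if it has a limited effect on the transitions [6].

Barfuss, Donges and Kurths [7] derived deterministic equations for Q, SARSA and Actor-Critic (AC) learning in stochastic games. In their examples, the limit cycles of Q and SARSA learners appeared at large learning rates and earned roughly the reward of the fixed point reached at small ones. They suggested that nonconvergent regimes could therefore be useful in applications.

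In machine learning, their AC equation is known as independent natural policy gradient. Convergence results for zero-sum stochastic games typically rely on very different learning speeds for the two agents [8] or on slowly updated value estimates [9–11]. With the exact values of the current behavior, Zhang *et al.* [11] observed slow convergence numerically, and van der Wal [12] showed that simultaneous policy iteration can cycle. These works do not determine how much reward can be lost.

We answer this question for the equations of Ref. [7] in two-agent constant-sum games. For SARSA and AC learners with small steps and a large intensity of choice, we find the exact worst-case loss of time-averaged discounted value. The upper bound follows from a standard regret argument. Our main contribution is the matching example, in which an agent gives up, forever, a game that it could win with probability close to one. The example also shows that the average rewards of a learning trajectory and of the interior fixed points can lie at opposite ends of the reward range, however small the learning rate.

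Section II fixes the notation. Section III derives the upper bound, Sec. IV constructs the example, and Sec. V discusses its scope. Two stability arguments are given in the appendices.

## II. Preliminaries

### A. Constant-sum environments

Two agents act in finitely many states, with $M$ actions each. If they choose $a$ and $b$ in state $s$, agent 1 receives $R^1_{sab}\in[0,1]$, agent 2 receives $R^2_{sab}=1-R^1_{sab}$, and the next state is $s'$ with probability $T_{sabs'}$.

A behavior profile $\mathbf X$ lists the action probabilities $X^i_{sa}$. It is *interior* if all of them are positive. We call an environment *ergodic* if its state chain is irreducible and aperiodic for every interior profile and has a single recurrent class for every profile.

We say that agent 2 has *agency at most* $\omega$ if there are transition kernels $T^0,T^1$ with

$$T_{sabs'}=(1-\omega)T^0_{sas'}+\omega T^1_{sabs'}. \tag{1}$$

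This always holds for $\omega=1$. It holds for $\omega=0$ in single-state games and in the two-state Matching Pennies game of Ref. [7].

### B. Values and average reward

Let $\gamma\in(0,1)$. The state value $V^i_s(\mathbf X)$ is $1-\gamma$ times the expected discounted sum of agent $i$'s rewards from $s$. We write $V_s=V^1_s=1-V^2_s$. The state-action values of agent 1 are

$$Q^1_{sa}(\mathbf X)=\sum_b X^2_{sb}\Big[(1-\gamma)R^1_{sab}+\gamma\sum_{s'}T_{sabs'}V^1_{s'}(\mathbf X)\Big], \tag{2}$$

and those of agent 2 are defined symmetrically.

By Shapley's theorem [13], there are minimax values $V^*_s=\max_{X^1}\min_{X^2}V_s$ and a behavior $x^*$ of agent 1 such that, for all $s$ and $b$,

$$\sum_a x^*_{sa}\Big[(1-\gamma)R^1_{sab}+\gamma\sum_{s'}T_{sabs'}V^*_{s'}\Big]\ge V^*_s. \tag{3}$$

The performance measure of Ref. [7] is the average reward under the stationary state distribution of $\mathbf X$. For agent 1 we denote it by $J(\mathbf X)$.

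### C. Three learning variants

With learning rate $\alpha\in(0,1)$ and intensity of choice $\beta>0$, the SARSA and AC equations of Ref. [7] can be written as

$$X^i_{sa}(t+1)\ \propto\ X^i_{sa}(t)^{1-\lambda}\exp\big[\eta\,Q^i_{sa}(\mathbf X(t))\big]. \tag{4}$$

Here $\eta=\alpha\beta$ is the step size, $\lambda=\alpha$ for SARSA, and $\lambda=0$ for AC learning. Terms in $Q^i_{sa}$ that do not depend on $a$ cancel in the normalization.

Q learning has $\lambda=\alpha$ and replaces the value of the next state in Eq. (2) by its largest state-action value. Reference [7] computes the values inside this maximum with behavior-averaged transitions. Our Q learning example works with either convention.

## III. Upper bound on the loss

We first bound the regret in each state, as in Ref. [3], and then couple the states, in the spirit of Refs. [5, 6].

### A. A single state

Fix a state $s$ and omit the indices for this state and for agent 1. By Eq. (4), $X(t)$ is the softmax of the vector $\ell(t)$ given by

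$$\ell(t+1)=(1-\lambda)\ell(t)+\eta Q(t),\qquad \ell(0)=\log X(0).$$

Let $\Phi_t=\log\sum_a e^{\ell_a(t)}$. The entries of the increment $\eta Q(t)-\lambda\ell(t)$ lie in an interval of length $2\eta+o(1)$ as $t\to\infty$. Hoeffding's lemma therefore gives

$$\Phi_{t+1}\le\Phi_t+X(t)\cdot\big(\eta Q(t)-\lambda\ell(t)\big)+\eta^2/2+o(1).$$

We have $X\cdot Q=V_s$ and $X\cdot\ell\ge\Phi_t-\log M$. Thus the nonnegative quantity $\Psi_t=\Phi_t-x^*\cdot\ell(t)$ satisfies

$$\Psi_{t+1}\le(1-\lambda)\Psi_t+\eta\big[V_s(t)-x^*\cdot Q(t)+\xi\big]+o(1),\qquad \xi:=\frac\eta2+\frac\lambda\eta\log M.$$

Summing over time yields

$$\limsup_{t\to\infty}\frac1t\sum_{t'<t}\big[x^*\cdot Q(t')-V_s(t')\big]\le\xi. \tag{5}$$

### B. Coupling the states

Define the *loss* of a trajectory by

$$\mathcal L=\max_s\ \limsup_{t\to\infty}\frac1t\sum_{t'<t}\big[V^*_s-V_s(\mathbf X(t'))\big].$$

Equations (1)–(3) and $V^*_{s'}-V_{s'}\le1$ imply

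$$V^*_s-x^*\cdot Q(t)\le\gamma\omega+\gamma(1-\omega)\sum_{a,s'}x^*_{sa}T^0_{sas'}\big[V^*_{s'}-V_{s'}(t)\big].$$

The weights in the last sum do not depend on time. Averaging and adding Eq. (5) gives $\mathcal L\le\xi+\gamma\omega+\gamma(1-\omega)\mathcal L$. This proves the following.

**Result 1.** *In a constant-sum environment in which agent 2 has agency at most $\omega$, every interior SARSA or AC trajectory satisfies*

$$\boxed{\ \mathcal L\le\Lambda+\frac{\xi}{1-\gamma+\gamma\omega},\qquad \Lambda:=\frac{\gamma\omega}{1-\gamma+\gamma\omega}.\ } \tag{6}$$

The error $\xi$ equals $\alpha\beta/2$ for AC learning and $\alpha\beta/2+\beta^{-1}\log M$ for SARSA. It vanishes as $\alpha\beta\to0$ and $\beta\to\infty$. Without a restriction on agency, $\Lambda=\gamma$.

## IV. Worst-case environments

This section establishes the converse.

**Result 2.** *Let $\gamma,\varepsilon\in(0,1)$, $\omega\in(0,1]$ and $\bar\eta>0$. There are an ergodic constant-sum environment with $O(\varepsilon^{-2})$ states and agency at most $\omega$, a state $o$, a number $\beta_0$, and an open set $\mathcal U$ of interior profiles with the following properties.*

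*(a) Agent 1 has a behavior that guarantees $J\ge1-\varepsilon$ and $V_o\ge1-\varepsilon$ against every behavior of agent 2.*

*(b) For $\beta\ge\beta_0$, SARSA has interior fixed points, and all of them satisfy $J\ge1-\varepsilon$.*

*(c) The set $\mathcal U$ contains the uniformly random profile and at least a fraction $1-\varepsilon$ of behavior space, by volume.*

*(d) Let $\mathbf X(0)\in\mathcal U$ and $\alpha\beta\le\bar\eta$. For AC learning, and for SARSA with $\beta\ge\beta_0$,*

$$J(\mathbf X(t))\le\varepsilon\quad\text{and}\quad V_o(\mathbf X(t))\le1-\Lambda+\varepsilon\qquad\text{for all }t\ge0.$$

*In a second environment with more states, property (c) and all statements about $J$ hold for all three variants, with Q learning under the same conditions as SARSA.*

By (a) and (d), $\mathcal L\ge\Lambda-2\varepsilon$. The environment does not depend on $\alpha$ or $\beta$. Hence, if we first let $\alpha\beta\to0$ and $\beta\to\infty$ and then take the supremum over environments, the worst-case loss of SARSA and AC learners is exactly $\Lambda$.

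The environment contains a ring of subgames, each of which agent 1 can almost surely win. Learning oscillates in each subgame, and agent 1 loses it during a brief part of the oscillation. A weak coupling staggers these parts so that some subgame is being lost at every moment. At a gate state, agent 2 selects a subgame and agent 1 decides whether to enter it. Agent 2 learns to point at the subgame that is currently being lost, so agent 1 stays out.

We treat $\omega=1$ until Sec. IV E and set

$$p=\frac{\varepsilon}{12},\quad m=\lceil p^{-2}\rceil,\quad n=2m+1,\quad \kappa=\frac{\gamma p}2,\quad c=1-\frac{3p}2.$$

The states are the gate $o$, ring states $k\in\mathbb Z_n$, a winning state $W$ and a losing state $L$. Agent 1 receives 1 in $W$ and 0 in $L$. For now these two states are absorbing, and the number of actions may depend on the state and agent.

### A. Greedy limit

Choose a reference action for each agent and state. Let $A(\mathbf X)$ be the vector of differences between the state-action values of the other actions and that of their reference action. A *score vector* $z$ has the same coordinates, and reference actions have score zero. A profile is *greedy* for $z$ if it uses only actions of maximal score. We first study

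$$\frac{dz}{d\tau}\in F(z)-z,\qquad F(z)=\operatorname{conv}\{A(\mathbf X):\mathbf X\text{ is greedy for }z\}. \tag{7}$$

In Sec. IV D, $z$ will be a rescaled vector of log-odds. This passage from exponential weights to greedy dynamics is adapted from the theory of matrix games [14, 15].

### B. A ring of oscillating states

In ring state $k$, agent 1 chooses $x\in\{0,1\}$ and agent 2 chooses $y\in\{0,1\}$. Agent 1 receives

$$f(x,y)=c+\frac{px+py-xy}{1-\kappa y}.$$

The four values are $c$, $c+p$, $c+p/(1-\kappa)$ and $(p/2-\kappa c)/(1-\kappa)$, all in $(0,1)$. With probability $yp/2$ the next state is $k-m$, which we call the *source* of $k$. Otherwise it is $W$ with probability $f(x,y)$ and $L$ with probability $1-f(x,y)$.

Let $x_k,y_k$ be the probabilities of action 1, and put $P_k=V_k-c$. The joint action $(x,y)$ has value $(1-\kappa y)f(x,y)+\kappa yV_{k-m}$, so

$$P_k=px_k+py_k-x_ky_k+\kappa y_kP_{k-m}. \tag{8}$$

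Let $u_k,v_k$ be the two agents' scores of action 1 relative to action 0. We introduce the time $\theta=e^\tau$ and set $\hat u_k=\theta u_k$, $\hat v_k=\theta v_k$. The ring part of Eq. (7) becomes

$$\frac{d\hat u_k}{d\theta}=p-y_k,\qquad \frac{d\hat v_k}{d\theta}=x_k-p-\kappa P_{k-m}, \tag{9}$$

where each agent plays 1 at a positive score and 0 at a negative score. A state is *at rest* if both of its scores are negative. Then $P_k=0$.

#### 1. One lap

Start state $k$ at $(\hat u_k,\hat v_k)=(0,-E)$ with $E=p(1-p)^2D>0$. Suppose that its source is at rest during the first three phases below. Integration of Eq. (9) gives a *lap* of total length $D$.

| Phase | $(x,y)$ | Duration in $\theta$ | $P_k$ | Final $(\hat u_k,\hat v_k)$ |
|---|---|---|---|---|
| 1 | $(1,0)$ | $p(1-p)D$ | $p$ | $(p^2(1-p)D,\ 0)$ |
| 2 | $(1,1)$ | $p^2D$ | $2p-1$ | $(0,\ p^2(1-p)D)$ |
| 3 | $(0,1)$ | $p(1-p)D$ | $p$ | $(-E,\ 0)$ |
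| 4 | $(0,0)$ | $(1-p)^2D$ | $0$ | $(0,\ -E-\kappa I)$ |

Here $I$ is the integral of $P_{k-m}$ over phase 4. The last row is valid if the partial integrals of $P_{k-m}$ from the start of phase 4 are nonnegative, since $\hat v_k$ then stays negative.

We call phases 1–3 an *excursion*. It lasts less than $2pD$. At the ends of its three phases, the integral of $P_k$ has reached $p^2(1-p)D$, $p^3D$ and $p^2D$, so it is never negative. During phase 2 the state value drops to

$$V_k=c+2p-1=p/2. \tag{10}$$

#### 2. Staggered laps

Let lap $j$ belong to state $j\bmod n$, start at $\theta_j$ and have length $D_j$. Suppose that

$$\theta_j+2pD_j<\min(\theta_{j+m},\theta_{j+m+1})\quad\text{for all }j. \tag{11}$$

Since $n=2m+1$, excursion $j-m$ then lies strictly between excursions $j-n$ and $j$. The excursions of each state and its source thus alternate without overlap, and the table applies. The laps form a solution of Eq. (9) if

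$$\theta_j=\theta_{j-n}+D_{j-n},\qquad D_j=D_{j-n}+\chi D_{j-m},\qquad \chi=\frac{\kappa p}{(1-p)^2}. \tag{12}$$

Let $\rho>1$ solve $\rho^{-n}+\chi\rho^{-m}=1$, and put $\Delta=\rho^n-1$. From $\Delta\le\chi(1+\Delta)$ and $\chi<1/2$ we get $\Delta<1$. Equation (12) is solved by

$$\theta_j=\rho^j,\qquad D_j=\Delta\rho^j\qquad(j\in\mathbb Z). \tag{13}$$

Condition (11) holds because $p<1/12$ and

$$\Delta\le\rho^{3m}-1=(\rho^m-1)(1+\rho^m+\rho^{2m})<6(\rho^m-1).$$

In the time $\tau$, the scores of this *reference solution* have period $\Pi=n\log\rho$.

Phase 2 of lap $j$ is the open interval between $\rho^j[1+(p-p^2)\Delta]$ and $\rho^j[1+p\Delta]$. Consecutive intervals overlap, since

$$(\rho-1)\big[1+(p-p^2)\Delta\big]<2\Delta/n<p^2\Delta.$$

Therefore, at every time, some ring state is in phase 2.

#### 3. Reading the phase

Let $V(\tau)$ be the vector of ring values along the reference solution, and let $w(\tau)\in(0,1)^n$ be the periodic solution of $dw/d\tau=V-w$. We claim that $w(\tau)$ determines $\tau$ modulo $\Pi$.

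We have $w_k-c=\theta^{-1}\int_0^\theta P_k\,d\theta'$. While state $k$ rests, the integral is a positive constant. So $w_k$ is strictly decreasing on the rest arc of $k$ in the circle $\mathbb R/\Pi\mathbb Z$.

An excursion has $\tau$-length at most $2p\Delta\le4p\log(1+\Delta)<\Pi/3$, and excursions start at intervals of $\Pi/n$. At most $n/3+1$ states are therefore not at rest at a given time. For any two times, some state is at rest at both, and its coordinate distinguishes them unless they agree modulo $\Pi$. This proves the claim.

The open phase-2 arcs cover the circle, so there is a $d>0$ such that every closed arc of radius $d$ lies in one of them. Since $w$ is continuous and injective on the circle, there is a $d'>0$ such that $\|w(\tau)-w(\tau')\|_2\le d'$ forces $\tau$ and $\tau'$ to be within distance $d$.

Choose $B\ge2$ points $w^b=w(\tau_b)$, $b=0,\dots,B-1$, such that every point of the curve is within $d'$ of one of them. Let $k(b)$ be a state whose phase-2 arc contains the arc of radius $d$ around $\tau_b$. Then

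$$b\in\arg\min_{b'}\|w(\tau)-w^{b'}\|_2\quad\Longrightarrow\quad k(b)\text{ is in phase 2 at time }\tau. \tag{14}$$

### C. The gate

In state $o$, agent 1 receives reward 1 and chooses to *enter* or to *quit*. Agent 2 chooses $b\in\{0,\dots,B-1\}$. Entering leads to $k(b)$. Quitting leads to

- each ring state $k$ with probability $\frac pn(1-w^b_k)$,
- $W$ with probability $p+\frac p{2n}\|w^b\|_2^2$,
- $L$ with the remaining probability.

The last probability is at least $1-2p$, because $2(1-w^b_k)+(w^b_k)^2\le2$. Given ring values $V$, the expected next value after quitting is

$$G_b(V)=p+\frac p{2n}\Big[\|V-w^b\|_2^2-\|V\|_2^2+2\sum_kV_k\Big]\ge p. \tag{15}$$

This is an affine function of $V$.

Let $q$ be the score of quitting relative to entering, and let $g_b$ be the score of $b$ relative to $0$. While $q>0$, agent 1 quits, and Eq. (7) gives

$$\frac{dg_b}{d\tau}=\gamma\big[G_0(V)-G_b(V)\big]-g_b. \tag{16}$$

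Along the reference solution this is solved by $g_b=\gamma[G_0(w)-G_b(w)]$. By Eq. (15), agent 2's greedy actions are those for which $w^b$ is nearest to $w(\tau)$. By Eqs. (10) and (14), each of them has $V_{k(b)}=p/2$. Quitting therefore has an advantage of at least $\gamma p/2$, and

$$\gamma p/2-q\le \frac{dq}{d\tau}\le1-q. \tag{17}$$

Let $\Gamma$ be the product of this periodic orbit of $(u,v,g)$ with the interval $q\in[\gamma p/2,1]$. Distances between score vectors are taken in the maximum norm. Appendix A shows that $\Gamma$ attracts nearby solutions exponentially.

To pass to discrete time, call a sequence a *$\delta$-trajectory* if

$$z(t+1)=z(t)+h_t\big[A(\mathbf X(t))+e_t-z(t)\big] \tag{18}$$

and the following conditions hold:

- $0<h_t\le\delta$, $\sum_th_t=\infty$ and $\|e_t\|_\infty\le\delta$.
- For each agent and state, $\mathbf X(t)$ gives total probability at most $\delta$ to actions whose score is more than $\delta$ below the maximum.

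Appendix B proves the following.

**Persistence.** *There are $r>0$ and $\delta\in(0,\gamma p/4)$ such that every $\delta$-trajectory starting within distance $r$ of $\Gamma$ has $q(t)\ge\gamma p/4$ for all $t$.*

On such a trajectory, agent 1 always enters with probability at most $\delta<p$.

### D. Return to the learning equations

#### 1. Ergodicity

Let $W$ and $L$ now return to $o$ with probability $\zeta=(1-\gamma)\delta/4$ per step. The gate is then reachable from everywhere, quitting reaches every other state, and $W$ has a self-loop. So the environment is ergodic.

By contraction of the Bellman equation, all values change by at most $\zeta/(1-\gamma)=\delta/4$, uniformly in $\mathbf X$. We keep the symbol $A$ for the differences at $\zeta=0$. The true differences are within $\delta/2$ of them.

Let $\pi(\mathbf X)$ be the probability of reaching $W$ before $L$ from $o$. A cycle from $o$ back to $o$ spends on average at most 3 steps in the gate and ring, and $1/\zeta$ steps in $W$ or $L$. The renewal-reward formula gives $|J-\pi|\le3\zeta$.

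For $\zeta=0$, both the value of a ring state and its probability of leading to $W$ are within $p/2$ of the mean of $f$ in that state. They thus differ by at most $p$. Including the change caused by $\zeta$, we obtain for every profile

$$|J-\pi|\le p,\qquad |V_o-(1-\gamma+\gamma\pi)|\le2\gamma p. \tag{19}$$

#### 2. Initial behaviors

Choose $\nu_0$ with $\bar\eta/\nu_0\le\delta$ and $Be^{-\nu_0\delta}\le\delta$. Let $\mathcal U_0$ be the set of interior profiles whose log-odds relative to the reference actions, divided by $\nu_0$, are at distance less than $r$ from $\Gamma$. This set is open and nonempty, so it contains a rational profile $\mathbf X^\circ$.

Let $M$ be a common denominator of its entries. Replace each action by $MX^{\circ i}_{sa}$ identical copies, so that both agents have $M$ actions in every state. For a profile $\mathbf X$ of the enlarged game, let $\bar{\mathbf X}$ be obtained by adding the probabilities of copies. Define $\mathcal U$ as the set of interior profiles with $\bar{\mathbf X}\in\mathcal U_0$.

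The uniformly random profile has $\bar{\mathbf X}=\mathbf X^\circ$. If $\mathbf X$ is drawn uniformly from behavior space, each $\bar X^i_s$ is Dirichlet distributed, with mean $X^{\circ i}_s$ and coordinate variances at most $1/(4M)$. For a sufficiently large common denominator $M$, Chebyshev's inequality gives (c). We fix this $M$ and set

$$\beta_0=\max\Big\{\nu_0,\ \frac{2\log M}\delta,\ \frac{\log M}{\gamma(1-\gamma)p}\Big\}.$$

#### 3. Learning trajectories

Summing Eq. (4) over the copies $a'$ of an action $a$ gives

$$\bar X_a(t+1)\ \propto\ \bar X_a(t)^{1-\lambda}e^{\eta Q_a}\sum_{a'}\Big(\frac{X_{a'}(t)}{\bar X_a(t)}\Big)^{1-\lambda}.$$

The last sum lies between $1$ and $M^\lambda$. Under the assumptions of (d), the log-odds $\ell$ of $\bar{\mathbf X}$ therefore satisfy

$$\ell(t+1)=(1-\lambda)\ell(t)+\eta\big[A(\bar{\mathbf X}(t))+e_t\big],\qquad \|e_t\|_\infty\le\frac\delta2+\frac\lambda\eta\log M\le\delta.$$

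Define

$$\nu_{t+1}=(1-\lambda)\nu_t+\eta,\qquad z(t)=\ell(t)/\nu_t,\qquad h_t=\eta/\nu_{t+1}.$$

Then Eq. (18) holds exactly. For AC learning, and for SARSA with $\beta\ge\nu_0$, we have $\nu_0\le\nu_t\le\nu_0+\eta t$. Hence $h_t\le\delta$ and $\sum_t h_t=\infty$. Actions that trail by more than $\delta$ have total probability at most $Be^{-\nu_t\delta}\le\delta$.

Thus $z$ is a $\delta$-trajectory, and persistence applies. Agent 1 enters with probability less than $p$, and quitting avoids $L$ with probability at most $2p$. So $\pi\le3p$ at all times. Equation (19) gives $J\le4p$ and $V_o\le1-\gamma+5\gamma p$, which proves (d).

#### 4. Optimal behavior and fixed points

Let agent 1 enter at the gate and choose $x=0$ throughout the ring. Every exit from the ring then leads to $W$ with probability $f(0,y)\ge c$. Hence $\pi\ge1-2p$ against every opponent. Equation (19) gives $J\ge1-3p$ and $V_o\ge1-4\gamma p$, which proves (a).

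Interior SARSA fixed points are the solutions of $X^i_{sa}\propto\exp[\beta Q^i_{sa}(\mathbf X)]$. They exist by Brouwer's theorem. Since the entropy of a behavior is at most $\log M$, they satisfy

$$V_s\ge\max_aQ^1_{sa}-\beta^{-1}\log M$$

in every state. Iterating agent 1's Bellman optimality operator against the fixed behavior $X^2$ gives

$$V_o\ge V^*_o-\frac{\log M}{\beta(1-\gamma)}\ge1-5\gamma p.$$

By Eq. (19), $\pi\ge1-7p$ and $J\ge1-8p$. This proves (b).

### E. Limited agency and Q learning

For general $\omega$, carry out the construction with discount factor $\Lambda$ in place of $\gamma$. Then make the environment *lazy*: it stays in the current state with probability $1-\omega$ and otherwise moves as before. Rewards and stationary distributions do not change, and agent 2 has agency at most $\omega$.

Put $\phi=1-\gamma+\gamma\omega\le1$. The lazy Bellman equation at discount $\gamma$ rearranges to

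$$\phi V=(1-\gamma)R+\gamma\omega TV,$$

with $R$ and $T$ averaged over the behavior profile. This is the original equation at discount $\Lambda$, so the values agree. The new state-action values are $\phi Q^i_{sa}+\gamma(1-\omega)V^i_s$. Equation (4) is therefore the original map with $\beta$ replaced by $\phi\beta$. Statements (a)–(d) follow, with threshold $\beta_0/\phi$.

For Q learning we may assume $\omega<1$. Start from the construction with discount factor $\Lambda^2$. After each state and joint action, insert a *relay state* that repeats the reward and then performs the original transition, regardless of the actions chosen there. At discount $\Lambda$, the state and state-action values in the original states are unchanged, because $(1-\Lambda)(1+\Lambda)=1-\Lambda^2$. So is $J$. Now make this environment lazy as above, which also makes it aperiodic.

In a relay state all actions have the same value, so the largest state-action value equals the state value. From an original state, the process either moves to a relay state or stays put, and the probability of staying does not depend on the actions. The Q and SARSA updates thus differ only by terms that cancel in Eq. (4). The two maps coincide. Allowing arbitrary interior initial behavior in the relay states completes the proof of Result 2.

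## V. Discussion

The agreement between limit-cycle and fixed-point rewards seen in Ref. [7] has no general counterpart, even in constant-sum games. A small learning rate does not restore it. Neither does a small discount factor or a weak influence of the opponent on the environment, as long as both are positive. These two parameters do protect the discounted value of SARSA and AC learners, and Eq. (6) gives the exact extent of this protection for small steps and large intensity of choice.

The loss arises although all values are computed exactly. At every step, agent 1 is right that entering would be a mistake under its current behavior. Its regret in each state is also small when $\xi$ is. But by the time it has corrected its play in one subgame, the opponent points at another. Averaging the iterates or selecting the best one does not help, since every iterate quits with probability at least $1-p$.

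Our results concern the deterministic equations of Ref. [7]. Incremental sample-based algorithms can behave differently [16]. The periodic orbit belongs to the greedy limit, and we do not claim that the discrete trajectories are exactly periodic. We have not bounded the number of actions, and the large basin in (c) is obtained by copying actions. It remains open whether the same loss can occur from almost every initial behavior, and what the exact discounted loss of Q learning is.

## Appendix A: Stability of the cycle

We show that there are $C,\mu,r_0>0$ such that every solution of Eq. (7) satisfies

$$\operatorname{dist}(z(0),\Gamma)\le r\le r_0\quad\Longrightarrow\quad\operatorname{dist}(z(\tau),\Gamma)\le Cre^{-\mu\tau}\quad(\tau\ge0). \tag{A1}$$

After a time shift, the solution starts at some $\tau_0\in[0,\Pi)$ with $(u,v,g)$ within $r$ of the reference solution at that time. All constants below are uniform in $\tau_0$.

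### 1. A bounded time interval

The ring scores evolve independently of the gate. Whenever a ring score of the reference solution vanishes, the other score of that state is nonzero and its source is at rest. By Eq. (9), the corresponding coordinate $\hat u_k$ or $\hat v_k$ then has a constant nonzero velocity in a neighborhood, for every greedy profile. This velocity is $\pm p$ or $\pm(1-p)$. Simultaneous crossings in other states do not affect it.

An error $O(r)$ before a crossing therefore shifts the crossing time by $O(r)$. Outside the resulting interval of length $O(r)$, the two solutions have the same signs and hence the same velocities in Eq. (9). The error after the crossing is again $O(r)$.

By induction over the finitely many crossings in $[\tau_0,5\Pi]$, the ring scores and crossing times there are within $O(r)$ of the reference ones. In particular,

$$\tilde\theta_j=\theta_j\rho^{-j},\qquad \tilde D_j=D_j\rho^{-j}/\Delta$$

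equal $1+O(r)$ for $2n\le j<3n$.

### 2. Later laps

In these variables, Eq. (12) reads

$$\tilde D_j=\rho^{-n}\tilde D_{j-n}+\chi\rho^{-m}\tilde D_{j-m},\qquad \tilde\theta_j=\rho^{-n}\tilde\theta_{j-n}+(1-\rho^{-n})\tilde D_{j-n}.$$

Both right-hand sides are convex combinations. The continued sequences thus remain $1+O(r)$, and the strict inequality (11) persists for small $r_0$. They define a solution for all later times. It is the only continuation, by the crossing argument above with zero initial error.

The companion matrix of the first recursion is stochastic and irreducible. Its graph has cycles of the coprime lengths $m$ and $n$, so it is primitive. By the Perron–Frobenius theorem, $\tilde D_j$ converges geometrically to some $D_\infty=1+O(r)$, with a prefactor $O(r)$. By the second recursion, so does $\tilde\theta_j$.

The laps $\theta_j=D_\infty\rho^j$, $D_j=D_\infty\Delta\rho^j$ describe the reference solution delayed by $\log D_\infty$. Hence, for some $\mu\in(0,1)$, the ring scores and their crossing times in $\tau$ approach those of this delayed solution with error $O(re^{-\mu\tau})$. In $[\tau,\tau+1]$, the ring values of the two solutions differ only on a set of length $O(re^{-\mu\tau})$.

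### 3. The gate scores

Let $\mathcal O$ be the set of score vectors with $q>0$ such that, for every maximizer $b$ of $g_b$, both scores of $k(b)$ are positive and its source is at rest. This set is open, because a small perturbation creates no new maximizers. By Eqs. (11) and (14), it contains the compact set $\Gamma$.

Equations (16) and (17) hold as long as the solution remains in $\mathcal O$. By Eq. (17), the distance of $q$ from $[\gamma p/2,1]$ decays at least at rate 1. By variation of constants in Eq. (16) and the estimate on the ring values, $g$ approaches its delayed reference with error $O(re^{-\mu\tau})$.

This proves Eq. (A1) up to the first exit from $\mathcal O$, with $C$ independent of the exit time. If $Cr_0$ is smaller than the distance from $\Gamma$ to the complement of $\mathcal O$, no exit occurs.

## Appendix B: Persistence in discrete time

We use the usual compactness argument for perturbed differential inclusions [17]. It relies on the following convergence theorem [18]. Let a locally bounded set-valued map have a closed graph and nonempty convex values. Suppose uniformly Lipschitz curves converge uniformly, and the distance of their position-velocity pairs from the graph tends to zero almost everywhere. Then the limit solves the inclusion.

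Choose $r\le r_0$ with $Cr\le\gamma p/8$, and $S\ge1$ with $Ce^{-\mu S}\le1/2$. Interpolate each $\delta$-trajectory linearly, giving step $t$ the duration $h_t$. We claim that for all sufficiently small $\delta$, every such curve starting within $r$ of $\Gamma$ stays within $\gamma p/4$ of $\Gamma$ on $[0,S+1]$, and within $r$ on $[S,S+1]$.

Suppose not, and take counterexamples with $\delta\to0$. Since $A$ is bounded, Eq. (18) makes these curves uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly on $[0,S+1]$.

As $\delta\to0$, every limit point of the pairs $(z(t),\mathbf X(t))$ consists of a score vector and a profile that is greedy for it. Since $A$ is continuous, the position-velocity pairs of the curves approach the graph of $z\mapsto F(z)-z$ uniformly. This map satisfies the assumptions of the convergence theorem, so the limit curve solves Eq. (7).

By Eq. (A1), the limit stays within $\gamma p/8$ of $\Gamma$, and within $r/2$ on $[S,S+1]$. This contradicts the choice of the curves and proves the claim.

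Fix $\delta<\gamma p/4$ for which the claim holds. Some iterate falls in $[S,S+1]$, and the claim applies again from there. By induction, the whole trajectory stays within $\gamma p/4$ of $\Gamma$. Since $q\ge\gamma p/2$ on $\Gamma$, we obtain $q(t)\ge\gamma p/4$ for all $t$.
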